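# A universal power law for binary Markov connected component fields with penalized component sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binary Markov connected component fields on $\mathbf Z^d$, $d\ge2$, are studied when diagonal pixels are neighbours and every component $K$, of either colour, has a potential asymptotic to a positive multiple of $|K|^s$. Suppose that $s>d/(d-1)$ or $d=s=2$, which includes the squared area in every dimension. It is proved that the stationary limits of the models on cubes with a boundary of one colour satisfy the natural specification and have only finite components. Under these limits the component of the origin has at least $m$ pixels with a probability of exact order $m^{-1/(d-1)}$. The fields are thus critical for all values of the parameters, with an exponent depending only on the dimension. In the plane the same holds with free boundary. For $2\le q\le d$ colours, free boundary and $1<s<d/(d-q+1)$, existence is established together with upper and lower power bounds whose exponents differ.

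Key words: Critical exponent; Hex lemma; Infinite lattice processes; Markov connected component fields; Non-quasilocal specifications; Self-organized criticality.

AMS Subject classification: Primary 60G60. Secondary 60K35, 82B27.

## 1. Introduction

In this paper we study random binary images in which large components of both colours are penalized. The models are Markov connected component fields (MCCF's) in the sense of Møller & Waagepetersen (1998): the probability of an image is proportional to a product of weights, one for each maximal connected set of constant colour. One motive for MCCF's is that simple Markov random fields give little control over the components. At low temperature the Ising model, for instance, has one dominating component.

Møller & Waagepetersen control the component sizes by the sum of their squared areas. Their existence theorem for infinite lattices does not cover this statistic, and they leave open whether such models can be extended. When one colour is an unpenalized background, an elementary argument gives an extension in which the remaining components have very light tails (Example 2). Many images, such as their rock sample, have no natural background, and the answer then turns out to be quite different.

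Let diagonal pixels be neighbours, and let each component $K$ of colour $l\in\{0,1\}$ have weight $\exp\{-(\gamma_l+o(1))|K|^s\}$ with $\gamma_l>0$. Assume that $s>d/(d-1)$ or $d=s=2$. We prove that the stationary limits of the models on cubes with a boundary of one colour are MCCF's with finite components, and that the component $K_0$ of the origin satisfies

$$c\,m^{-1/(d-1)}\le P(|K_0|\ge m)\le C\,m^{-1/(d-1)}.$$

So although the weights decay faster than exponentially, the field is critical, in the sense that the component size is finite, has a power tail, and has infinite mean. The exponent does not depend on $s$, on the $\gamma_l$, or on lower order terms such as an Ising interaction or an external field.

The lower bound has a known topological origin. Two colours cannot cut a cube into small components, by the Hex lemma (Gale, 1979) and its quantitative versions (Matoušek & Přívětivý, 2008; Matdinov, 2011; Karasev, 2013). Related arguments go back to Russo (1978) for Bernoulli percolation. Crawford, Glazman, Harel & Peled (2020) obtain long loops in an open region of parameters of the loop $O(n)$ model.

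The upper bound is the main contribution. It says that, at all scales simultaneously, the field has as few large components as topology permits, up to a constant factor. Even existence lies outside the usual methods. Preston (1976) and Georgii (1988) need quasilocality, Grimmett (1995) uses conditional probabilities bounded away from zero, and Dereudre, Drouilhet & Georgii (2012) start from a finite energy per unit volume. None of these properties holds here.

Criticality without tuning of parameters is called self-organized (Bak, Tang & Wiesenfeld, 1987). Cerf & Gorny (2016) and Cerf & Forien (2019) construct static examples by letting a control parameter depend on the whole configuration. In the arboreal gas at low temperature, power laws arise from a continuous symmetry (Bauerschmidt, Crawford & Helmuth, 2021). The present models have a fixed translation invariant potential and a spatial Markov property, and they need no symmetry.

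Section 2 contains the definitions and the main results. A Markov property is derived in Section 3, and free energies are estimated in Section 4. The power law is proved in Section 5. Section 6 treats weaker penalties and more colours. Two of the longer arguments are placed in appendices.

## 2. Definition of the models and main results

In this section we define the models on cubes and on the infinite lattice, state the power law, and compare it with the case of a background colour.

### 2.1 Definition

Let $d\ge2$ and $\theta=1/(d-1)$. Pixels $i,j\in\mathbf Z^d$ are neighbours if $\|i-j\|_\infty\le1$. In the plane this is the second order relation. For $A\subset\mathbf Z^d$, let $\partial A$ be the set of pixels outside $A$ with a neighbour in $A$, and let $\partial^-A$ be the set of pixels in $A$ with a neighbour outside $A$. The class of finite nonempty connected sets is $\mathcal K$.

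The set of colours is $V=\{0,\dots,q-1\}$, where $q=2$ except in Lemma 8, Section 6 and Appendix B. For an image $x$, the *components* $K\in\mathcal K(x)$ are the maximal connected sets of constant colour $l(x_K)$. The component containing $i$ is $K_i$. For real $m\ge1$, $N_m$ is the number of pixels $i$ with $|K_i|\ge m$.

The *potential* is a translation invariant function $U:\mathcal K\times V\to\mathbf R$. We assume that for some $s>1$ and every colour $l$,

$$U(K,l)/|K|^s\to\gamma_l\in(0,\infty)\quad\text{uniformly as }|K|\to\infty.\tag{1}$$

The *free model* on $\Lambda_n=\{1,\dots,n\}^d$ has density

$$p(x)\propto\prod_{K\in\mathcal K(x)}e^{-U(K,l(x_K))},\qquad x\in V^{\Lambda_n}.\tag{2}$$

The *framed model* is (2) conditioned on $x=0$ on $\partial^-\Lambda_n$.

Extend the image by colour 0 outside $\Lambda_n$, and translate a uniformly chosen pixel of $\Lambda_n$ to the origin. A *limit* of the free or framed models is a weak subsequential limit of the resulting distributions as $n\to\infty$. Limits exist by compactness, and they are stationary.

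A random field on $\mathbf Z^d$ is a *MCCF with finite components* if all its components are finite almost surely and, for every finite $\Lambda$, its conditional distribution in $\Lambda$ is

$$p_\Lambda(x_\Lambda\mid x_{\Lambda^c})\propto\prod_{K\in\mathcal K(x):\ K\cap(\Lambda\cup\partial\Lambda)\ne\emptyset}e^{-U(K,l(x_K))}.\tag{3}$$

This is the specification first proposed in Section 4.1 of Møller & Waagepetersen (1998).

### 2.2 Results and discussion

The main results require that

$$s>d/(d-1)=1+\theta\qquad\text{or}\qquad d=s=2.\tag{4}$$

**Theorem 1** Let $q=2$ and assume (1) and (4). There is a constant $C$ such that, in the framed model on $\Lambda_n$,

$$EN_m\le Cn^dm^{-\theta}\qquad\text{for all }n\ge1,\ m\ge1.$$

On the other hand, every binary image which is constant on $\partial^-\Lambda_n$ has $N_m\ge n^d/(1+3^dm^\theta)$ for $1\le m\le n^{d-1}$. □

**Theorem 2** Let $q=2$ and assume (1) and (4). Let $P$ be a limit of the framed models or, if $d=2$, of the free models. Then $P$ is a stationary MCCF with finite components, and

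$$\frac1{1+3^dm^\theta}\le P(|K_0|\ge m)\le\frac C{m^\theta},\qquad m\ge1.\qquad□$$

The *holes* of $K\in\mathcal K$ are the finite maximal connected subsets of $K^c$, and $\hat K$ is the union of $K$ and its holes. The next result shows that at each large scale the origin is likely to be enclosed by a component whose filling has a bounded isoperimetric ratio.

**Corollary** Under the assumptions of Theorem 2, let $P$ be a limit of the framed models. For $r\ge1$ and $0<\epsilon<1$ there is, with probability at least $1-C(\epsilon+1/r)$, a component $K$ with

$$0\in\hat K,\qquad|\hat K|\ge(\epsilon r)^d,\qquad|\partial^-\hat K|<r^{d-1}.$$

For large $m$, the mean number of components with $0\in\hat K$ and $|\partial^-\hat K|\le m$ lies between $c\log m$ and $C\log m$. □

The proofs are given in Section 5.

**Example 1** Let $d=2$, and let $a$, $u$ and $\chi$ denote area, perimeter and Euler–Poincaré characteristic. Consider

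$$p(x)\propto\exp\sum_{K\in\mathcal K(x)}\Big(\alpha_{l(x_K)}a(K)+\beta u(K)+\epsilon\chi(K)+\phi+\frac{\psi}{a(K)}-\gamma a(K)^2\Big),\qquad\gamma>0.$$

All terms but the last are $O(|K|)$, so $P(|K_0|\ge m)$ has order $1/m$ for all values of the parameters. This applies in particular to an arbitrarily small squared area penalty added to the Ising model at any temperature. Summing Theorem 1 over $m$ shows that in the framed model the statistic $\sum_Ka(K)^2$ has a mean of order $n^2\log n$. □

**Example 2** Suppose instead that 0 is a background colour, so that $U(K,0)=0$, and that (1) holds for $l=1$. Recolouring $K$ with colour 0 shows that a given set $K$ is a component of colour 1 with probability at most $e^{-U(K,1)}$. Hence every limit satisfies $P(X_0=1,|K_0|\ge m)\le Ce^{-cm^s}$. The proof of Lemma 8, applied to the components of colour 1, shows that (3) holds with the background factors omitted. The power law is therefore an effect of penalizing both colours. □

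## 3. A Markov property for nested components

In this section we use the fact that the components of a binary image are nested, so that the image can be revealed from the outside inwards.

Henceforth $c$ and $C$ denote positive constants which depend only on $d$, $q$ and $U$ and may change from line to line. Further dependence is shown by a subscript.

At most $(e3^d)^k$ connected sets of size $k$ contain a given pixel $i$. With $\nu=2+d\log3$ we therefore have $\sum_{K\ni i}e^{-\nu|K|}\le1$. Put $\tilde U(K,l)=U(K,l)-\nu|K|$. Adding a multiple of $|K|$ to $U$ affects none of (1)–(3), so we may assume that

$$c_1|K|^s\le\tilde U(K,l)\le U(K,l)\le c_2|K|^s\tag{5}$$

for fixed constants $0<c_1\le c_2$. Note that $c_1\le\gamma_l$.

### 3.1 Domains and shells

A *domain* is a set $D\in\mathcal K$ with connected complement. We write $b(D)=|\partial^-D|$. A *shell* of $D$ is a connected set $K$ with $\partial^-D\subseteq K\subseteq D$. Every $K\in\mathcal K$ is a shell of the domain $\hat K$. The holes of a shell $K$ of $D$ are the maximal connected subsets of $D\setminus K$, and their collection is denoted by $\mathcal H(K)$.

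**Lemma 1** Let $D$ be a domain and $K$ a shell of $D$.

(a) Both $\partial D$ and $\partial^-D$ are connected.

(b) We have $b(D)\le|D|\le b(D)^{1+\theta}$, and $D$ fits in a cube of side $b(D)$.

(c) The holes of $K$ are domains, and $\sum_{D'\in\mathcal H(K)}b(D')\le3^d|K|$.

Proof: We use Lemma 2 in Timár (2013) in the following form. Suppose the cycle space of a graph is generated by cycles whose vertices are pairwise adjacent. If $A$ is connected and $i\notin A$, then the vertices of $\partial A$ which can be reached from $i$ without meeting $A$ form a connected set. Our cycle space is generated by cycles inside unit cubes, so (a) follows with $A=D$ and $A=D^c$.

Every axis-parallel line which meets $D$ meets $\partial^-D$. Hence each coordinate projection of $D$ has at most $b(D)$ points. The inequality of Loomis & Whitney (1949) bounds $|D|^{d-1}$ by the product of the sizes of the $d$ projections onto coordinate hyperplanes. The projections onto the axes are intervals, so (b) follows.

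Each pixel of $\partial^-D'$ has a neighbour in $K$, and $D^c\cup K$ is connected. This gives (c). □

Give the domain $D$ a colour $l$. Let $Z(D,l)$ be the total weight, as in (2), of the images on $D$ which equal $l$ on $\partial^-D$. Let $P_{D,l}$ be the corresponding distribution, and let $F(D,l)=-\log Z(D,l)$ be the *free energy*. A shell of $D$ is given the colour $l$ and its holes the colour $1-l$. We usually omit these colours from the notation, and all estimates hold for both colours.

By Lemma 1(a), $\partial^-D$ lies in one component, the *outer component*, which is a shell of $D$. A shell $K$ of colour $l$ is the outer component exactly when the inner boundaries of its holes have colour $1-l$. Consequently

$$P_D(\text{the outer component is }K)=\exp\Big(F(D)-U(K)-\sum_{D'\in\mathcal H(K)}F(D')\Big).\tag{6}$$

Given $K$, the images in the holes are independent with distributions $P_{D'}$. Since a probability is at most one, every shell satisfies

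$$F(D)\le U(K)+\sum_{D'\in\mathcal H(K)}F(D').\tag{7}$$

By (6) and the choice of $\nu$, the outer component satisfies

$$E_D\exp\Big(\tilde U(K)+\sum_{D'\in\mathcal H(K)}F(D')-F(D)\Big)=\sum_{K\text{ shell of }D}e^{-\nu|K|}\le1.\tag{8}$$

In particular the exponent in (8) is nonpositive for some shell. By induction on $|D|$ it follows that $F(D)\ge0$.

### 3.2 Exploration

For $m>0$, the *exploration of $D$ at level $m$* is defined recursively. If $b(D)<m$ we stop. Otherwise we reveal the outer component and explore each of its holes at level $m$. Let $\mathcal B_m$ be the set of revealed components and $\mathcal S_m$ the set of domains where we stop, and put

$$M_m=\sum_{K\in\mathcal B_m}|K|,\qquad Y_m=\sum_{K\in\mathcal B_m}\tilde U(K).$$

Given $\mathcal B_m$, the images in the domains $D'\in\mathcal S_m$ are independent with distributions $P_{D'}$. Every revealed component has at least $m$ pixels. For $m\le b(D)$, Lemma 1(c) and (5) give

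$$\sum_{D'\in\mathcal S_m}|D'|=|D|-M_m,\qquad\sum_{D'\in\mathcal S_m}b(D')\le3^dM_m,\qquad Y_m\ge c_1m^{s-1}M_m.\tag{9}$$

By (8) and induction on $|D|$,

$$E_D\exp\Big(Y_m+\sum_{D'\in\mathcal S_m}F(D')\Big)\le e^{F(D)}.\tag{10}$$

## 4. The free energy of a domain

In this section we determine $F(D)$ up to an error of order $b(D)^s$, and we give a sharper upper bound for thin domains. We assume (4) here and in Section 5, so that $|D|\le b(D)^s$. Upper bounds are obtained by inserting the following shells in (7).

**Lemma 2** Let $D$ be a domain with $b=b(D)$, let $w\ge1$ be an integer, and let $t>0$. There is a shell $K$ of $D$ with

$$|K|\le b+\frac{d|D|}w+\frac{3^dbw^{d-1}}t,\qquad b(D')\le t+2dw^{d-1}\quad\text{for all }D'\in\mathcal H(K).$$

Proof: Let $\Gamma$ be the set of pixels of $D\setminus\partial^-D$ with a neighbour in $\partial^-D$, so that $|\Gamma|\le3^db$. For each coordinate choose a residue modulo $w$ such that the corresponding hyperplanes contain at most $|D|/w$ pixels of $D$. The complement of all these hyperplanes consists of cubes of side $w-1$, which we call *cells*.

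In each cell, scan the layers orthogonal to the first axis in order and count the pixels of $\Gamma$. Whenever the count reaches $t$, select the current layer and reset the count. At most $|\Gamma|/t$ layers are selected altogether.

The union $W$ of the hyperplanes and the selected layers is connected and unbounded. A path in $W$ from $D$ to $D^c$ meets $\partial^-D$ before it leaves $D$. Hence $K=\partial^-D\cup(W\cap D)$ is a shell, and it obeys the stated bound.

The complement of $W$ consists of mutually nonadjacent boxes $R$ with $|\Gamma\cap R|<t$. Each hole $D'$ lies in such a box, and $\partial^-D'\subseteq(\Gamma\cap R)\cup\partial^-R$. □

**Lemma 3** There is a nondecreasing function $f:(0,\infty)\to[0,\infty)$ such that for all domains $D$ and all $0<m'\le m$,

$$F(D)\ge f(m)|D|-Cm^{s-1}b(D),\tag{F1}$$

$$F(D)\le f(b(D))|D|+Cb(D)^s,\tag{F2}$$

$$f(m)\le Cm^{s-1},\qquad f(m)-f(m')\le C\big(1+\log(m/m')\big).\tag{F3}$$

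Proof: When $d=s=2$ the free energy per pixel diverges logarithmically, and this case is treated in Appendix A. When $s>1+\theta$ we take $f=0$, so that only (F2) needs proof.

Let $b=b(D)$ and $\lambda>1$. If $b\le\lambda$, use the shell $K=D$, for which $|K|\le\lambda^\theta b$. Otherwise use Lemma 2 with $t=b/\lambda$ and $w=\lceil t^\theta\rceil$. In both cases $|K|\le C\lambda^\theta b$ and all holes have $b(D')\le Cb/\lambda$. By Lemma 1(c),

$$\sum_{D'\in\mathcal H(K)}b(D')^s\le C\lambda^{1+\theta-s}b^s\le b^s/2$$

for a sufficiently large fixed $\lambda$. Now (7) and induction on $|D|$ give $F(D)\le2c_2(C\lambda^\theta)^sb^s$. □

We call $D$ *$\delta$-thin* if $|D|\le\delta b(D)^{1+\theta}$. Since $|D|\ge b(D)$, this forces $b(D)\ge\delta^{-1/\theta}$. A thin domain can be cut into small pieces by a shell which is hardly larger than its boundary.

**Lemma 4** For every $\eta>0$ there is a $\delta>0$ such that every $\delta$-thin domain satisfies

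$$F(D,l)\le f(b(D))|D|+(\gamma_l+\eta)b(D)^s.$$

Proof: Let $b=b(D)$, let $\zeta>0$ be small, and take $\delta=\zeta^{1+2\theta}$. Then $\zeta^2b\ge1$. Lemma 2 with $t=\zeta b$ and $w=\lceil(\zeta^2b)^\theta\rceil$ gives a shell with $b\le|K|\le(1+C\zeta)b$, whose holes have $b(D')\le C\zeta b\le b$. By (7), (F2) and Lemma 1(c),

$$F(D,l)\le U(K,l)+f(b)|D|+C\zeta^{s-1}b^s.$$

As $\zeta\to0$, the lower bound $\delta^{-1/\theta}$ on $b$ tends to infinity. So $U(K,l)/b^s\to\gamma_l$ uniformly, by (1). □

## 5. Proof of the power law

We first bound the number of pixels revealed when the level of exploration is lowered by a fixed factor. Iterating this bound gives Theorem 1, and we then pass to the infinite lattice.

### 5.1 Finite lattices

**Lemma 5** For every $0<\eta<1$ there is an $\epsilon\in(0,1)$ such that for all domains $D$ and all $m\le b(D)$,

$$E_D\exp\big((1-\eta)Y_m\big)\le\exp\big(F(D)-f(\epsilon m)|D|\big).$$

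Proof: By (F1) at level $\epsilon m$, together with (F3) and (9),

$$\sum_{D'\in\mathcal S_m}F(D')\ge f(\epsilon m)|D|-C(\epsilon m)^{s-1}M_m\ge f(\epsilon m)|D|-C\epsilon^{s-1}Y_m.$$

Choose $\epsilon$ with $C\epsilon^{s-1}\le\eta$ and use (10). □

The essential feature of the next lemma is that the coefficient of $b(D)$ does not depend on $\lambda$.

**Lemma 6** For every $\lambda>1$, and all $D$ and $m$ with $m\le b(D)\le\lambda m$,

$$E_DM_m\le2b(D)+C_\lambda|D|m^{-\theta}.$$

Proof: Let $b=b(D)$ and let $l$ be the colour of $D$. Choose $0<\eta\le\min(1,c_1)/2$ so small that, for both colours,

$$\frac{\gamma_l+2\eta}{1-\eta}-(\gamma_l-\eta)\le\frac{c_1}2\lambda^{1-s}.\tag{11}$$

Take $\epsilon$ from Lemma 5. By (F3), $f(b)-f(\epsilon m)\le G$ for a constant $G>0$ depending only on $\lambda$, $d$ and $U$. Jensen's inequality and Lemma 5 give

$$(1-\eta)E_DY_m\le F(D)-f(b)|D|+G|D|.\tag{12}$$

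Choose $\delta\le\eta/G$ so small that Lemma 4 applies and that $\tilde U(K,l)\ge(\gamma_l-\eta)|K|^s$ whenever $|K|\ge\delta^{-1/\theta}$.

Suppose that $D$ is not $\delta$-thin. By (12) and (F2), $E_DY_m\le C_\lambda b^s$. By (9) it follows that $E_DM_m\le C_\lambda b$. Since $b\le\delta^{-1}|D|b^{-\theta}\le\delta^{-1}|D|m^{-\theta}$, the assertion holds.

Suppose that $D$ is $\delta$-thin. Then $G|D|\le\eta b^s$, so (12) and Lemma 4 give

$$(1-\eta)E_DY_m\le(\gamma_l+2\eta)b^s.$$

The outer component has some size $k\ge b$, and $k^s\ge b^s+b^{s-1}(k-b)$. The other revealed components have total size $M_m-k$, and each has at least $b/\lambda$ pixels. Therefore

$$Y_m\ge(\gamma_l-\eta)b^s+\frac{c_1}2(b/\lambda)^{s-1}(M_m-b).$$

Taking expectations and using (11), we obtain $E_DM_m\le2b$. □

The exploration may miss a large component which lies inside a domain with a short boundary. Such components are rare.

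**Lemma 7** There is a constant $\rho\ge1$ such that for all domains $D$ and all $m\ge1$,

$$E_DN_m\le E_DM_{m/\rho}+C|D|e^{-cm^s}.$$

Proof: For a domain $D'$, let $Y(D')$ be the variable $Y_{b(D')}$ of the exploration of $D'$. By Lemma 5 with $\eta=1/2$, (F2) and (F3),

$$E_{D'}e^{Y(D')/2}\le e^{Cb(D')^s}.$$

Since $y\le4e^{y/4}$, we can choose $\rho$ such that $b(D')<m/\rho$ implies

$$E_{D'}\big[Y(D')\,1(Y(D')\ge c_1m^s)\big]\le4e^{-c_1m^s/4+Cb(D')^s}\le4e^{-c_1m^s/8}.\tag{13}$$

Consider a component $K\notin\mathcal B_{m/\rho}$ with $|K|\ge m$. There is a chain $D=D_0\supset\dots\supset D_k=\hat K$ in which each domain is a hole of the outer component of its predecessor. Let $D'$ be a member of the chain with minimal $b(D')$. Then $b(D')<m/\rho$, and $K$ is revealed when $D'$ is explored at level $b(D')$. In particular $Y(D')\ge c_1m^s$.

The total size of all such components is therefore at most

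$$c_1^{-1}\sum_{D'}Y(D')\,1\big(Y(D')\ge c_1m^s\big),$$

where $D'$ ranges over the fillings of components with $b(D')<m/\rho$. There are at most $|D|$ such fillings. Given that a particular coloured domain $D'$ is one of them, the image in $D'$ has distribution $P_{D'}$. The lemma now follows from (13). □

Proof of Theorem 1: Let $D$ be any domain and put $b=b(D)$. Fix $0<a<\theta$, define $\lambda$ by $\lambda^a=1+2\cdot3^d$, and let $m_j=b\lambda^{-j}$. By Lemma 6,

$$E_DM_{m_1}\le2b+C_\lambda|D|m_1^{-\theta}.$$

For $j\ge1$, the exploration at level $m_{j+1}$ continues the one at level $m_j$ inside those $D'\in\mathcal S_{m_j}$ which have $m_{j+1}\le b(D')<m_j$. Applying Lemma 6 to each of them and using (9), we get

$$E_DM_{m_{j+1}}\le\lambda^aE_DM_{m_j}+C_\lambda|D|m_{j+1}^{-\theta}.$$

Consequently

$$E_DM_{m_j}\le\lambda^{aj}b+C_\lambda|D|m_j^{-\theta}\sum_{k\ge0}\lambda^{(a-\theta)k}.$$

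Since $M_m$ is nonincreasing in $m$,

$$E_DM_m\le C_a\big(b(b/m)^a+|D|m^{-\theta}\big),\qquad0<m\le b,\tag{14}$$

while $M_m=0$ for $m>b$.

The framed model is $P_{\Lambda_n,0}$, and $n^{d-1}\le b(\Lambda_n)\le2dn^{d-1}$. For this domain and $m\le b$ we have $b(b/m)^a\le b^{1+\theta}m^{-\theta}\le Cn^dm^{-\theta}$. The upper bound thus follows from (14) with $a=\theta/2$ and Lemma 7.

For the lower bound, each $D'\in\mathcal S_m$ has $|D'|\le m^\theta b(D')$ by Lemma 1(b). Hence (9) gives $n^d\le(1+3^dm^\theta)M_m$, and $M_m\le N_m$. □

### 5.2 Infinite lattices

**Lemma 8** Let $q\ge2$ and $s>1$ be arbitrary, and let $P$ be a limit of the free or framed models. Then $P(|K_0|\ge m)=\lim n^{-d}EN_m$ along the defining subsequence. If this probability tends to zero as $m\to\infty$, then $P$ is a MCCF with finite components.

Proof: The event $|K_i|\ge m$ depends only on the pixels within distance $m$ of $i$, which gives the first assertion. Under the further assumption, all components are finite almost surely, by stationarity.

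Let $\Lambda\subseteq[-r,r]^d$, and let $A_r$ be the event that all components of $X_{\Lambda^c}$ which meet $\partial\Lambda$ lie in $[-r,r]^d$. This is a cylinder event outside $\Lambda$, and on $A_r$ the function (3) is local. On $A_r$ it is also the conditional distribution in the translated finite model, provided the translate of $\Lambda_n\setminus\partial^-\Lambda_n$ contains $[-r-1,r+1]^d$. That proviso holds with probability tending to one. Hence

$$P(\{X_\Lambda=x_\Lambda\}\cap A\cap A_r)=E\big[p_\Lambda(x_\Lambda\mid X_{\Lambda^c})\,1(A\cap A_r)\big]$$

for all cylinder events $A$ outside $\Lambda$. Finally $P(A_r)\to1$ as $r\to\infty$. □

Proof of Theorem 2: For the framed models, combine Theorem 1 with Lemma 8.

Consider the free model with $d=2$ and $n\ge2$. Let $K^*$ be the union of the components meeting $\partial^-\Lambda_n$. It is a shell of $\Lambda_n$, although not of constant colour. We first show that each hole $D'$ of $K^*$ is the filling of a component.

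Take $i\in D'$ with maximal first coordinate. Then $K_i\subseteq D'$, and $\hat K_i\subseteq D'$ because the complement of $D'$ is connected. The set $\partial\hat K_i$ is connected by Lemma 1(a), has constant colour, and contains the pixel $i+(1,0)\in K^*$. It is therefore contained in $K^*$, and so $\hat K_i=D'$. It follows that, given $K^*$ and its colours, the images in the holes are independent with distributions $P_{D'}$.

Let $Z$ be the normalizing sum in (2). The entropy of the free model is at most $n^d\log q$, so for any $d$ and $q$,

$$E\sum_{K\in\mathcal K(X)}U(K)\le-\log Z+n^d\log q.\tag{15}$$

Here $-\log Z\le F(\Lambda_n,0)\le Cn^s\log n$ by Lemma 3. Since $K^*$ consists of at most $4n$ components, (5) and the inequalities of Hölder and Jensen give

$$E|K^*|\le Cn^{2-1/s}(\log n)^{1/s}.$$

Apply Lemma 7 and (14) with $a=1/(4s)$ in each hole. As $b(D')\le n^2$ and $\sum b(D')\le9|K^*|$,

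$$EN_m\le Cn^2/m+Cn^{2a}E|K^*|=Cn^2/m+o(n^2).$$

Exploring all holes at level $m$, the argument for the lower bound in Theorem 1 gives $n^2\le(1+9m)(|K^*|+N_m)$. Lemma 8 completes the proof. □

Proof of the Corollary: The event and the count in the statement are local. It therefore suffices to average over the pixels of $\Lambda_n$ for large $n$.

Explore at level $m=r^{d-1}$, so that $EM_m\le Cn^d/r$ by Theorem 1. By (9), the domains $D'\in\mathcal S_m$ with $|D'|<\epsilon r\,b(D')$ have total size at most $3^d\epsilon rM_m$. The remaining members of $\mathcal S_m$ thus cover a mean fraction at least $1-C(\epsilon+1/r)$ of $\Lambda_n$. Each is the filling of a component and satisfies $\epsilon r\,b(D')\le|D'|\le b(D')^{1+\theta}$. Hence

$$(\epsilon r)^{d-1}\le b(D')<r^{d-1},\qquad|D'|\ge(\epsilon r)^d.$$

This proves the first assertion. Fixing a small $\epsilon$ and taking $r=\epsilon^{-j}$, $j=1,2,\dots$, gives the logarithmic lower bound.

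At most $2^{-j}N_{2^j}$ components have $2^j\le b(\hat K)<2^{j+1}$, and each has $|\hat K|\le2^{(j+1)(1+\theta)}$. By Theorem 1 their fillings have mean total size at most $Cn^d$. Summing over $j$ gives the upper bound. □

## 6. Weaker penalties and more colours

### 6.1 Power bounds

For smaller $s$ there are images with bounded energy per pixel. This gives existence and power bounds for any number of colours, but not the exact exponent.

**Theorem 3** Assume (1). Suppose that either $2\le q\le d$ and $1<s<d/(d-q+1)$, or $q>d$ and $s>1$. Then every limit $P$ of the free models is a stationary MCCF with finite components, and

$$P(|K_0|\ge m)\le Cm^{-(s-1)},\qquad m\ge1.$$

If $q\le d$, then also $P(|K_0|\ge m)\ge cm^{-(q-1)/(d-q+1)}$.

Proof: In Appendix B we construct an image on $\Lambda_n$ with $\sum_K|K|^s\le Cn^d$. Hence $-\log Z\le Cn^d$, and (5) and (15) give $m^{s-1}EN_m\le Cn^d$. Now apply Lemma 8.

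For $q\le d$, Theorem 1.2 in Karasev (2013) states that every $q$-colouring of a cube of side $r$, with our neighbour relation, has a connected set of constant colour with at least $cr^{d-q+1}$ pixels. Choose $r\le Cm^{1/(d-q+1)}$ so that this number is at least $m$. By stationarity, $P(|K_0|\ge m)\ge m/r^d$. □

### 6.2 Final remarks

For binary images in the plane, Theorems 2 and 3 cover every $s>1$. The free models always have stationary limits with finite components of infinite mean size. With three or more colours in the plane, the upper bound in Theorem 3 improves without limit as $s$ grows, so there is no universal exponent.

We have not determined the exact exponent for $q=2$ and $s<d/(d-1)$, or for $3\le q\le d$. Our results say nothing about $q=2$ and $s=d/(d-1)$ when $d\ge3$, or about $3\le q\le d$ and $s\ge d/(d-q+1)$. Uniqueness of the limit and convergence of $m^\theta P(|K_0|\ge m)$ also remain open. Finally, the upper constant in Theorem 2 depends on the potential, so with a very weak penalty the power law may be visible only in large images.

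## Appendix A: Proof of Lemma 3 for $d=s=2$

Let $Q_k$ be a square of side $k$. For real $r\ge1$ put

$$g(r)=\max\{F(Q_k,l)/k^2:\ 1\le k\le r,\ l=0,1\}.$$

We first bound general domains in terms of squares. We then show that squares come within a constant of the best free energy per pixel at their scale.

**Lemma A** There are constants $C_1$ and $C_2$ with the following properties.

(a) If every square contained in the domain $D$ has side at most $r$, then $F(D)\le g(r)|D|+C_1b(D)^2$.

(b) For $1\le r'\le r$ we have $g(r)\le g(r')+C_2(1+\log_2(r/r'))$.

Proof: For (a) we use induction on $|D|$. Let $b=b(D)$ and let $\lambda$ be a large constant. If $b\le\lambda$, the shell $K=D$ gives $F(D)\le c_2\lambda^2b^2$. Otherwise use the construction in Lemma 2 with $t=w=\lceil b/\lambda\rceil$. Then $|K|\le(2\lambda+10)b$, and all holes have $b(D')\le10b/\lambda$.

A cell which does not meet $\partial^-D\cup\Gamma$ is either disjoint from $D$ or is itself a hole. In the latter case its free energy is at most $g(r)$ times its size.

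The set $\partial^-D\cup\Gamma$ is connected and has at most $10b$ pixels, so it is covered by a walk of at most $20b$ steps. Any $w$ consecutive steps meet at most four cells. Hence the set meets at most $C\lambda$ cells. At most $9\lambda$ layers are selected, so these cells are divided into at most $C\lambda$ boxes. The holes in these boxes therefore satisfy

$$\sum b(D')\le|\Gamma|+C\lambda w\le Cb,\qquad\sum b(D')^2\le Cb^2/\lambda\le b^2/2,$$

once $\lambda$ is fixed large enough. Applying the induction hypothesis to these holes in (7) proves (a), with $C_1=2c_2(2\lambda+10)^2$.

For (b), let $k\le2r$. If $k\ge5$, the inner boundary of $Q_k$ together with a central cross of width one or two is a shell with at most $8k$ pixels. Its holes are four squares of side $\lfloor(k-3)/2\rfloor\le r$. If $k\le4$, use the shell $Q_k$. By (7), $g(2r)\le g(r)+64c_2$, and (b) follows by iteration. □

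Proof of Lemma 3: For $L>0$ put $B=2(c_2+10L)/c_1\ge2$. Fix $L$ so large that

$$L\log2\ge C_2\big(1+\log_2(4B)\big).\tag{A1}$$

Define $f(m)=0$ for $m<1$, and

$$f(m)=\inf_{D,l}\Big\{\frac{F(D,l)}{|D|}+L\log^+\frac m{\sqrt{|D|}}\Big\},\qquad m\ge1.\tag{A2}$$

This function is nonnegative and nondecreasing, $f(1)\le c_2$, and $f(m)-f(m')\le L\log(m/m')$ for $1\le m'\le m$. Thus $f(m)\le(c_2+L)m$, and (F3) holds. Since $\log^+y\le y$ and $\sqrt{|D|}\le b(D)$,

$$F(D)\ge f(m)|D|-Lm\,b(D),\tag{A3}$$

which is (F1).

We next show that the infimum in (A2) is attained by a domain with a short boundary. By (8), any domain $D$ has a shell, of some size $k\ge b(D)$, with $F(D)\ge c_1k^2+\sum F(D')$. Applying (A3) to the holes gives

$$F(D)\ge c_1k^2+f(m)(|D|-k)-9Lmk\ge f(m)|D|+c_1k^2-(c_2+10L)mk.$$

If $b(D)\ge Bm$, the right side is at least $f(m)|D|+c_1k^2/2\ge(f(m)+c_1/2)|D|$. Such domains can therefore be left out of (A2). Only finitely many remain up to translation, so there is a minimizer $(D^*,l^*)$ with $b(D^*)<Bm$.

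We claim that, for a suitable constant $A$,

$$g(r)\le f(r)+A,\qquad r\ge1.\tag{A4}$$

It suffices to consider integers $r$, and we use induction. Taking $A\ge g(4B)$ covers $r\le4B$. Let $r>4B$, put $m=r/(2B)>2$, and let $(D^*,l^*)$ be a minimizer for this $m$. There are two cases.

Suppose that $|D^*|\le m^2/4$. Using $D^*$ in the definition of $f(m/2)$ gives $f(m/2)\le f(m)-L\log2$. By Lemma A(b), the induction hypothesis and (A1),

$$g(r)\le g(m/2)+C_2\big(1+\log_2(4B)\big)\le f(m)+A\le f(r)+A.$$

Suppose that $|D^*|>m^2/4=r^2/(16B^2)$. Let $Q$ be a square of side $r$ or $r-2$, with colour $1-l^*$. Since $b(D^*)<r/2$ and $r>8$, Lemma 1(b) allows us to place $D^*$ inside $Q\setminus\partial^-Q$. Let $K$ consist of $\partial^-Q$, of $\partial D^*$, and of the horizontal segment running to the right from a rightmost pixel of $\partial D^*$ to $\partial^-Q$. By Lemma 1(a), $K$ is a shell of $Q$. It has at most $9r$ pixels, and $D^*$ is one of its holes.

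We have $F(D^*,l^*)\le f(m)|D^*|\le f(r)|D^*|$. The other holes contain only squares of side at most $r-2$, and their inner boundaries have total size at most $81r$. By (7), Lemma A(a) and the induction hypothesis,

$$F(Q,1-l^*)\le(f(r)+A)r^2-A|D^*|+Cr^2.$$

For the other colour, the shell $\partial^-Q_r$ gives $F(Q_r,l^*)\le16c_2r^2+F(Q_{r-2},1-l^*)$. Hence, for both colours,

$$F(Q_r,l)/r^2\le f(r)+A-\frac A{16B^2}+C_3,$$

where $C_3$ does not depend on $A$. Taking $A\ge16B^2C_3$ completes the induction.

A domain $D$ contains no square of side greater than $b(D)$. So Lemma A(a) and (A4) give $F(D)\le f(b(D))|D|+(A+C_1)b(D)^2$, which is (F2). □

## Appendix B: An image with bounded energy per pixel

We construct the image used in the proof of Theorem 3. It combines a standard brick colouring with several hierarchical height functions. Nested partitions of a related kind appear in Holroyd, Schramm & Wilson (2017).

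Let $J,\rho\ge1$ be integers. For $z\in\mathbf Z^J$, let $\kappa(z)$ be the least element of $\{0,\dots,J\}$ which differs from all the residues of $\lfloor z_j/\rho\rfloor$ modulo $J+1$. Consider a sequence on which $\kappa$ is constant and whose steps have maximum norm at most $\rho$. No coordinate can cross a forbidden block of $\rho$ consecutive integers, so each coordinate varies by at most $J\rho$.

If $q>d$, take $J=d$, $\rho=1$ and $x_i=\kappa(i)$. The components then have bounded size.

Suppose that $q\le d$, and put $J=q-1$. Let $k_1\ge0$ be minimal with $2^{k_1}\ge n$, and define

$$\phi(t)=\max_{0\le k\le k_1}\big(k-\operatorname{dist}(t,2^k\mathbf Z)\big),\qquad t\in\mathbf Z.$$

This function is 1-Lipschitz with values in $\{0,\dots,k_1\}$. Between consecutive multiples of $2^k$, the maximum of the terms with index at least $k$ is a maximum of affine functions with slopes $\pm1$. It therefore takes the value $k$ at most twice. Hence for every interval $I$ of length $\ell$,

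$$\#\{t\in I:\phi(t)=k\}\le2(2^{-k}\ell+2).\tag{B1}$$

Choose integer vectors $u_{ja}$, $1\le j\le J$, $1\le a\le d$, any $d$ of which are linearly independent. Distinct vectors of the form $(1,t,\dots,t^{d-1})$ will do. With $\rho=\max\|u_{ja}\|_1$, put

$$h_j(i)=\max_a\phi(u_{ja}\cdot i),\qquad x_i=\kappa\big(h_1(i),\dots,h_J(i)\big),\qquad i\in\Lambda_n.$$

Each $h_j$ changes by at most $\rho$ between neighbours, so it varies by at most $J\rho$ on a component of $x$.

Fix $i$, and let $k=k(i)=\min_jh_j(i)$ be attained at $j_0$. We show that $K_i$ has diameter at most $C2^k$. Put $k'=k+(J+1)\rho+1$. If $k'>k_1$, the bound holds because $n\le2^{k_1}$. Otherwise, on $K_i$, none of the forms $u_{j_0a}\cdot i'$ comes within distance $\rho$ of $2^{k'}\mathbf Z$, since this would give $h_{j_0}(i')>k+J\rho$. Each of these $d$ independent forms is then confined to an interval of length $2^{k'}$, and the bound follows.

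For each $i'\in K_i$ there are indices $a_1,\dots,a_J$ such that $\phi(u_{ja_j}\cdot i')$ is within $J\rho$ of $h_j(i)\ge k$ for every $j$. By (B1) and the diameter bound, only boundedly many values of $(u_{ja_j}\cdot i')_{j\le J}$ are possible. These $J$ forms are independent, so their values and $d-J$ suitable coordinates determine $i'$. Thus

$$|K_i|\le C2^{k(i)(d-J)}.$$

On $\Lambda_n$ each form ranges over an interval of length at most $Cn$. By (B1), at most $Cn2^{-k}$ of its values have $\phi\ge k$. By the same independence, at most $Cn^d2^{-kJ}$ pixels have $k(i)\ge k$. Consequently

$$\sum_{K\in\mathcal K(x)}|K|^s=\sum_{i\in\Lambda_n}|K_i|^{s-1}\le Cn^d\sum_{k\ge0}2^{k((d-J)(s-1)-J)}.$$

The series converges because $s<d/(d-J)$. □

## References

Bak, P.; Tang, C. & Wiesenfeld, K. (1987). "Self-organized criticality: an explanation of 1/f noise". *Phys. Rev. Letters*, 59:381–384.

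Bauerschmidt, R.; Crawford, N. & Helmuth, T. (2021). "Percolation transition for random forests in $d\ge3$". arXiv:2107.01878.

Cerf, R. & Forien, N. (2019). "Some toy models of self-organized criticality in percolation". arXiv:1912.06639.

Cerf, R. & Gorny, M. (2016). "A Curie–Weiss model of self-organized criticality". *Ann. Prob.*, 44:444–478.

Crawford, N.; Glazman, A.; Harel, M. & Peled, R. (2020). "Macroscopic loops in the loop $O(n)$ model via the XOR trick". arXiv:2001.11977.

Dereudre, D.; Drouilhet, R. & Georgii, H.-O. (2012). "Existence of Gibbsian point processes with geometry-dependent interactions". *Probab. Theory Related Fields*, 153:643–670.

Gale, D. (1979). "The game of Hex and the Brouwer fixed-point theorem". *Amer. Math. Monthly*, 86:818–827.

Georgii, H.-O. (1988). *Gibbs Measures and Phase Transitions*. Walter de Gruyter, Berlin.

Grimmett, G. (1995). "The stochastic random-cluster process and the uniqueness of random-cluster measures". *Ann. Prob.*, 23:1461–1510.

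Holroyd, A. E.; Schramm, O. & Wilson, D. B. (2017). "Finitary coloring". *Ann. Prob.*, 45:2867–2898.

Karasev, R. N. (2013). "An analogue of Gromov's waist theorem for coloring the cube". *Discrete Comput. Geom.*, 49:444–453. arXiv:1109.1078.

Loomis, L. H. & Whitney, H. (1949). "An inequality related to the isoperimetric inequality". *Bull. Amer. Math. Soc.*, 55:961–962.

Matdinov, M. (2011). "Size of components of a cube coloring". arXiv:1111.3911.

Matoušek, J. & Přívětivý, A. (2008). "Large monochromatic components in two-colored grids". *SIAM J. Discrete Math.*, 22:295–311.

Møller, J. & Waagepetersen, R. P. (1998). "Markov connected component fields". *Adv. Appl. Prob.*, 30:1–35.

Preston, C. (1976). *Random Fields*. Lecture Notes in Mathematics, 534. Springer-Verlag, Berlin.

Russo, L. (1978). "A note on percolation". *Z. Wahrsch. Verw. Gebiete*, 43:39–48.

Timár, Á. (2013). "Boundary-connectivity via graph theory". *Proc. Amer. Math. Soc.*, 141:475–480. arXiv:0711.1713.
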